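# The Exact Gain of Center Selection in Fault Tolerant RBF Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much is gained by selecting the centers of a Gaussian RBF network under concurrent weight faults. The inputs are uniform on a cube in $\mathbb R^d$, and the common RBF width is tunable. The target $f$ is any bounded function with interior support and some positive Sobolev smoothness. We prove that, as $K\to\infty$, the best network with $K$ centers is matched by a network with $2^{d/2}\|f\|_2^2\|f\|_1^{-2}K$ random centers. The factor is the same at every positive fault level, and it is attained by targets with jumps. For targets with one type of singularity, we find the errors of both networks with their leading constants. We also show that, on Hölder classes, a faulty network trained on $N$ samples needs of the order of $N/(\log N)^{d/2}$ centers to reach the minimax rate, however they are selected.

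## I. Introduction

The centers of a radial basis function (RBF) network can be drawn at random from the training inputs, or they can be selected by an algorithm such as orthogonal least squares [2]. Selection has also been studied for networks that suffer from open weight faults and multiplicative weight noise together [3]. For this situation, Wang, Leung, So, Feng and Han [1] proposed two $l_0$-norm based algorithms, ADMM-MCP and ADMM-HT, and reported smaller errors with fewer nodes. Their work raises a question. *Under concurrent faults, how many random centers is one perfectly selected center worth?*

For fault-free networks, fixed and variable basis functions have been compared through worst-case errors over function classes [4]. Hangelbroek and Ron [5] obtained nonlinear approximation rates for Gaussians with individual widths. The work closest in spirit to ours is that of Mhaskar [6], [7]. It shows that fixed centers give the same orders of approximation as free centers, but it measures complexity by the separation of the centers instead of their number. For networks with random weight failures, universal approximation was proved in [8], and Sobolev rates for ReLU networks were studied in [9]. None of these results gives the gain of selection for an individual target, or its constant.

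This paper makes three contributions.

(i) For every admissible target, a selected center is worth at most $2^{d/2}\|f\|_2^2/\|f\|_1^2$ random centers. The ratio of norms is the familiar gain of importance sampling. The factor $2^{d/2}$ has another cause: selected centers can use a width parameter up to twice as large.

(ii) If the singularities of the target have Hölder exponent $\alpha$ and codimension $\kappa$, the exact gain is
$$\left(\frac{2\alpha+2\kappa}{2\alpha+\kappa}\right)^{d/2}\frac{\|f\|_2^2}{\|f\|_1^2}.$$
Hence the bound in (i) is sharp.

(iii) Minimizing the objective of [1] on random centers achieves the bound in (i) from noisy data. We also determine the minimax error for a given budget of centers.

Section II gives the background, and Section III develops two constructions of networks. Section IV proves (i) and (ii), Section V proves (iii), and Section VI concludes.

## II. Background

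### A. Notation

Let $\Omega=[0,1]^d$. The symbols $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to $\mathbb R^d$, and $\|\cdot\|_\Omega$ is the norm of $L^2(\Omega)$. For $n$ given points, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ are the empirical norm and inner product, normalized by $1/n$. We put $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ and
$$G_h(x)=(\pi h^2)^{-d/2}e^{-|x|^2/h^2},\qquad m_h=\|G_h\|_2^2=(2\pi h^2)^{-d/2}.$$
Then $\hat G_h=e^{-t}$, where $t=h^2|\xi|^2/4$. The width parameter of [1] is $s=h^2$.

A *target* is a nonzero bounded real function $f$ that has compact support in the interior of $\Omega$ and belongs to $H^r(\mathbb R^d)$ for some $r>0$. Positive constants $c,C$ may depend on $d$, $f$, the fault level and fixed auxiliary parameters. A quantity is *negligible* if it decays faster than every power of $K$, or of the sample size under discussion.

### B. RBF networks under concurrent faults

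A network is $\sum_{j=1}^Kw_j\exp(-|x-c_j|^2/h^2)$ with $c_j\in\Omega$. Zero weights and repeated centers are allowed. As in [1], each weight is replaced by $(1+b_j)\beta_jw_j$. All fault variables are independent, $b_j$ has mean zero and variance $\sigma_b^2$, and $\beta_j\in\{0,1\}$ vanishes with probability $P_\beta<1$. We fix the fault level
$$\nu=\frac{P_\beta+\sigma_b^2}{1-P_\beta}>0.$$

Put $G_j=G_h(\cdot-c_j)$ and $a_j=(1-P_\beta)(\pi h^2)^{d/2}w_j$. The $j$th faulty coefficient has mean $a_j$ and variance $\nu a_j^2$, so the mean output is $F=\sum_ja_jG_j$. For a uniform test input, the average test error in excess of the label noise is
$$\mathcal E=B+V,\qquad B=\|F-f\|_\Omega^2,\qquad V=\nu\sum_ja_j^2\|G_j\|_\Omega^2.\tag{1}$$

We compare two quantities.

- $E_K$ is the infimum of $\mathcal E$ over the weights, the width and the $K$ centers. No selection algorithm can do better, even if it knows $f$.
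- $R_K$ is the expected infimum of $\mathcal E$ over the weights and the width, when the $K$ centers are independent and uniform on $\Omega$.

Let $\underline h=\min\{h,1\}$. Then $\|G_j\|_\Omega\ge c\underline h^{d/2}\|G_h\|_\infty$, and the Cauchy–Schwarz inequality gives
$$\sum_j|a_j|\,\|G_h\|_\infty\le C(KV/\underline h^d)^{1/2}.\tag{2}$$
Since $\int_\Omega G_j\le C\underline h^d\|G_h\|_\infty$, we get $\|f\|_1\le\sqrt B+C(K\underline h^dV)^{1/2}$. Therefore
$$\mathcal E\ge c\min\{1,\,1/(K\underline h^d)\}\ge c/K.\tag{3}$$

Finally, put $W=(K\sum_ja_j^2)^{1/2}$. With the empirical norm taken over the centers,
$$\|F\|_1\le W,\qquad |\langle F,u\rangle|\le W\|G_h*u\|_K\le W\|G_h*u\|_\infty.\tag{4}$$

### C. Gaussians on random samples

Suppose that $|x-x_0|\le h\sqrt q/4$. For any center $c$, the entire function $z\mapsto G_h(x_0+z(x-x_0)-c)$ is bounded by $e^q\|G_h\|_\infty$ on $|z|=4$. By Cauchy's estimate, the Taylor polynomial $v$ of $G_h(\cdot-c)$ at $x_0$, of degree below $q$, satisfies
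$$|G_h(x-c)-v(x)|\le\tfrac43(e/4)^q\|G_h\|_\infty.\tag{5}$$

**Lemma 1.** *Fix $\gamma>0$, and let $1\le h_0^{-d}\le n^{1-\gamma}$. There is a linear space $\mathcal P$ of functions on $\Omega$, of dimension $D\le C(\log n+\sqrt{\log n}/h_0)^d$, with the following properties.*

*(a) $\|v\|_\infty^2\le CD(\log n)^d\|v\|_\Omega^2$ for all $v\in\mathcal P$.*

*(b) Every translate of $G_h$ with $h\ge h_0$ is within $n^{-20}\|G_h\|_\infty$ of $\mathcal P$, uniformly on $\Omega$.*

*(c) For $n$ independent uniform points, except with negligible probability, $|\|v\|_n^2-\|v\|_\Omega^2|\le n^{-\gamma/4}\|v\|_\Omega^2$ for all $v\in\mathcal P$.*

**Proof:** Take $q=\lceil60\log n\rceil$ and $l=\lceil2\sqrt d/(h_0\sqrt q)\rceil$. Divide $\Omega$ into $l^d$ equal cubes, and let $\mathcal P$ consist of the piecewise polynomials of degree below $q$ in each variable. Then $D=(lq)^d$, and (b) follows from (5). Expansion in Legendre polynomials gives $\|v\|_\infty^2\le L\|v\|_\Omega^2$ with $L=Dq^d$, which is (a).

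For a space with this bound, the matrix Chernoff inequality [10], [11] states that the relative deviation in (c) exceeds $\delta\in(0,1)$ with probability at most $2D\exp(-\delta^2n/(3L))$. For $\delta=n^{-\gamma/4}$, this is negligible. $\blacksquare$

We call the points *regular* when the inequality in (c) holds. Integrating the approximations in (b) against a function $u$ shows that, for regular points and $h\ge h_0$,
$$\|G_h*u\|_n\le(1+o(1))\|G_h*u\|_2+3n^{-19}\|u\|_1.\tag{6}$$

## III. Development of the Two Constructions

Both constructions turn a convolution $G_h*g$ into a network with $K$ nodes. In this section, $1\le h^{-d}\le K^{1-\gamma}$ for a fixed $\gamma>0$, and $g\in L^1\cap L^2$ satisfies $|g|\le K^{-2}$ outside $\Omega$. We seek the bound
$$\mathcal E\le(1+o(1))\left(\|f-G_h*g\|_2^2+\frac{\nu m_h}{K}\|g\|_p^2\right)+o(1/K),\tag{7}$$
uniformly in $g$ and $h$. Restricting $g$ to $\Omega$ changes $G_h*g$ by at most $K^{-2}$ at each point. This change is absorbed in (7), so we discretize the restriction.

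### A. Networks with random centers

The first construction is a weighted quadrature rule. See [12] for the general connection between quadrature and random bases.

**Proposition 1.** *For $K$ random centers, except with negligible probability, there are weights for which (7) holds with $p=2$.*

**Proof:** Apply Lemma 1 with $n=K$ and $h_0=h$. For regular centers, there is $v_g\in\mathcal P$ such that $\langle v_g,v\rangle_K=\int_\Omega gv$ for all $v\in\mathcal P$. The choice $v=v_g$ gives $\|v_g\|_K\le(1+o(1))\|g\|_2$.

Put $a_j=v_g(c_j)/K$. Then $V\le(1+o(1))\nu m_h\|g\|_2^2/K$. For each $x$, Lemma 1(b) applied to $c\mapsto G_h(x-c)$ gives $|F(x)-G_h*g(x)|\le3K^{-19}\|g\|_2$. This proves (7). $\blacksquare$

### B. Networks with selected centers

The second construction is stratified importance sampling, as in Makovoz's refinement of Maurey's argument [13].

**Proposition 2.** *There is a network with $K$ nodes for which (7) holds with $p=1$.*

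**Proof:** Divide $\Omega$ into $o(K)$ cubes of diameter at most $h/\log K$, and split each cube according to the sign of $g$. Let $K'=(1-o(1))K$ be $K$ minus the number of parts.

A part $U$ with mass $\mu_U=\int_U|g|>0$ receives $n_U=\lceil K'\mu_U/\|g\|_1\rceil$ nodes. Their centers are drawn independently from the density $|g|/\mu_U$ on $U$. Their coefficients are $\pm\mu_U/n_U$, with the sign of $g$. At most $K$ nodes are used, and $\sum_ja_j^2\le\|g\|_1^2/K'$.

The expectation of $F$ is $G_h*g$. Two Gaussians centered in the same part have squared $L^2$ distance $o(m_h)$. Hence the expectation of $\|F-G_h*g\|_2^2$ is $o(m_h)\sum_ja_j^2$, and some outcome satisfies (7). $\blacksquare$

In particular, $g=f$ and $h=K^{-1/(2d)}$ give $\|f-G_h*f\|_2\le Ch^{\min\{r,2\}}$. Thus, for every target, there is $\gamma>0$ such that
$$E_K\le\tfrac12K^{-\gamma}\quad\text{for all large }K.\tag{8}$$

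## IV. Analysis of the Gain

### A. A bound for every target

We state the main result first, and then establish it through two propositions.

**Theorem 1.** *For every target $f$ and every fault level $\nu>0$,*
$$\limsup_{K\to\infty}\frac{R_{\lceil\Gamma^*K\rceil}}{E_K}\le1,\qquad\text{where }\ \Gamma^*=2^{d/2}\,\frac{\|f\|_2^2}{\|f\|_1^2}.$$

The proof is suggested by an identity. Every network can be written as $F=G_{h/\sqrt2}*g$ with $g=\sum_ja_jG_{h/\sqrt2}(\cdot-c_j)$, and then $\|g\|_2^2=\sum_ja_jF(c_j)$. Faults keep $\sum_j|a_j|$ under control, so a bounded $F$ would give a good input for Proposition 1. However, only $f$ is known to be bounded, and we need the exact constant. We therefore build $g$ from $f$ itself.

**Proposition 3.** *Fix $\gamma\in(0,1)$, and consider a sequence of networks with $K\to\infty$ and $\mathcal E\le K^{-\gamma}$. Then, for large $K$,*
$$h^{-d}\le CK^{1-\gamma},\qquad h\sqrt{\log K}=o(1),\qquad c\le W\le\sqrt K,$$
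$$V\ge\frac{c\,m_hW^2}{K},\qquad V\ge(1-o(1))\frac{\nu m_h}{K}\|f\|_p^2\tag{9}$$
*with $p=1$. If the centers are regular for $h_0^{-d}=K^{1-\gamma/2}$, then (9) also holds with $p=2$.*

**Proof:** The first bound follows from (3).

For the second, we use Bernstein's quasi-analyticity argument [14]. Suppose that $h\ge c/\sqrt{\log K}$ along a subsequence. By (2), $\sum_j|a_j|\|G_h\|_\infty\le K$. Apply (5) at the midpoint of $\Omega$, with $q=\lceil C_0\log K\rceil$ and $C_0$ large. This gives polynomials $v_q$ of degree below $q$ such that $\|f-v_q\|_\Omega\le e^{-c_1q}$ for some $c_1>0$.

By the Legendre bound used in Lemma 1 and Chebyshev's growth inequality, every univariate polynomial $v$ of degree below $q$ satisfies
$$\|v\|_{L^2[0,(1+\eta)b]}\le2q\,e^{2\sqrt\eta\,q}\|v\|_{L^2[0,b]},\qquad0<\eta\le1.$$
Choose $\eta$ with $2\sqrt\eta<c_1$. Apply the inequality to $v_q$ in the first variable, integrate over the other variables, and let $q\to\infty$. It follows that if $f$ vanishes on $\Omega\cap\{x_1\le b\}$, then it vanishes on $\Omega\cap\{x_1\le(1+\eta)b\}$. The premise holds for some $b>0$. Finitely many steps give $f=0$, a contradiction.

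Now $h\to0$, so $\|G_j\|_\Omega^2\ge cm_h$. This gives the first inequality in (9), and hence $W\le\sqrt K$. Also, $W\ge\|F\|_1\ge\|f\|_1-o(1)$.

Let $\eta_0$ be the distance from the support of $f$ to $\partial\Omega$. Let $I$ index the centers within $\eta_0/2$ of the support, and define $F_I$ and $W_I$ by summing over $I$ only. Then $F-F_I$ is negligible on the support, and $V\ge(1-o(1))\nu m_hW_I^2/K$. For a fixed bounded $u$ that vanishes off the support,
$$\langle f,u\rangle-o(1)=\langle F_I,u\rangle\le W_I\|G_h*u\|_K.$$
The choice $u=\operatorname{sign}f$ gives $W_I\ge\|f\|_1-o(1)$. For regular centers, the choice $u=f$ and (6) give $W_I\ge\|f\|_2-o(1)$. $\blacksquare$

The next lemma lets us read spectral information about $f$ from a network that approximates it.

**Lemma 2.** *Let $\hat u=H\hat f$, where $H$ is even and $0\le H\le1$. Then every network satisfies*
$$\|u\|_2^2\le\langle f,u\rangle\le B+2|\langle F,u\rangle|+2W\sup_{x\notin\Omega}|u(x)|.$$

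**Proof:** The first inequality follows from $H^2\le H$. Next, $\langle f,u\rangle=\int_\Omega(f-F)u+\int_\Omega Fu$. The first integral is at most $(B+\|u\|_2^2)/2\le(B+\langle f,u\rangle)/2$. By (4), the second differs from $\langle F,u\rangle$ by at most $W\sup_{x\notin\Omega}|u(x)|$. $\blacksquare$

Our filters are sums of the Poisson weights $\mathrm{Po}_k(z)=e^{-z}z^k/k!$. Such sums are the Fourier transforms of the known higher-order Gaussian kernels [15].

**Lemma 3.** *For $0<\varrho<1$, the function with Fourier transform $\mathrm{Po}_k(h^2|\xi|^2/4)$ is bounded in modulus by $C_\varrho\,\varrho^{-k}G_{\sqrt2h}$.*

**Proof:** For $|z|<1$, the sum $\sum_kz^k\mathrm{Po}_k(t)=e^{-(1-z)t}$ is the transform of
$$(\pi(1-z)h^2)^{-d/2}\exp\left(-\frac{|x|^2}{(1-z)h^2}\right).$$
Since $\operatorname{Re}(1-z)^{-1}\ge1/2$, Cauchy's estimate on $|z|=\varrho$ gives the result. $\blacksquare$

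**Proposition 4.** *Fix $0<\theta<1/2$ and $\delta>0$. For networks as in Proposition 3, there are functions $g\in L^1\cap L^2$, negligible outside $\Omega$, such that*
$$\|f-G_{\sqrt\theta h}*g\|_2^2\le B+(\delta+o(1))\mathcal E,\qquad\|g\|_2^2\le\|f\|_2^2+o(W).$$

**Proof:** Since $\theta<1/2$, we can fix $\mu\ge1$ with
$$\frac{2\theta}{\mu-\theta}<\frac1{\mu+1}.\tag{10}$$
For integers $q\ge0$, put $H_q=\sum_{k\ge q}\mathrm{Po}_k(\mu t)$ and $\hat u_q=H_q\hat f$.

First, we bound the spectrum of $f$. We have
$$e^{-t}H_q=\sum_{k\ge q}\left(\frac\mu{\mu+1}\right)^k\mathrm{Po}_k((\mu+1)t).$$
Use Lemma 3 with $\varrho=\frac\mu{\mu+1}e^{1/(\mu+1)}<1$. Because $f$ is bounded, we get $2\|G_h*u_q\|_\infty\le C_1e^{-q/(\mu+1)}$.

Let $Q$ be the least integer with $C_1We^{-Q/(\mu+1)}\le\delta\mathcal E$. By (3) and Proposition 3, $Q\to\infty$ and $Q=O(\log K)$. For $q\le Q$, Lemma 3 applied to the finite sum $1-H_q$ gives $|u_q|\le C2^Qh^{-d}e^{-c/h^2}$ outside $\Omega$. This is negligible, since $h\sqrt{\log K}\to0$. Lemma 2 and (4) now yield
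$$\|u_q\|_2^2\le\langle f,u_q\rangle\le B+C_1We^{-q/(\mu+1)}+o(\mathcal E),\qquad0\le q\le Q.\tag{11}$$

By the minimality of $Q$, we have $\mathcal E\le CWe^{-Q/(\mu+1)}$. Moreover, $H_q\ge c$ whenever $\mu t\ge q$. Indeed, $H_q$ is nondecreasing in $t$, and its value at $\mu t=q$ is positive and tends to $1/2$ as $q\to\infty$. Therefore
$$\int_{\mu t\ge q}|\hat f|^2\,d\xi\le CWe^{-q/(\mu+1)},\qquad0\le q\le Q.\tag{12}$$

Next, define $\hat g=\Theta\hat f$, where
$$\Theta=e^{\theta t}(1-H_Q)=\sum_{k<Q}\left(\frac\mu{\mu-\theta}\right)^k\mathrm{Po}_k((\mu-\theta)t).$$
By Lemma 3, $g$ belongs to $L^1\cap L^2$ and is negligible outside $\Omega$. Since $f-G_{\sqrt\theta h}*g=u_Q$, the first claim follows from (11).

Finally, the two expressions for $\Theta$ show that
$$0\le\Theta\le\min\left\{e^{\theta t},\left(\frac\mu{\mu-\theta}\right)^Q\right\}\le\exp\left(\frac{\theta\min\{\mu t,Q\}}{\mu-\theta}\right).$$
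Fix an integer $L$. Split the region $\mu t\ge L$ into the shells $q\le\mu t<q+1$, for $L\le q<Q$, and the remainder $\mu t\ge Q$. By (12) and (10),
$$\int_{\mu t\ge L}\Theta^2|\hat f|^2\,d\xi\le CW\sum_{q=L}^Qe^{2\theta(q+1)/(\mu-\theta)-q/(\mu+1)}\le CWe^{-cL},$$
with constants independent of $L$. On the region $\mu t<L$, we have $\Theta^2\le e^{2\theta\min\{t,L\}}$. This majorant is bounded, and it tends to $1$ for each $\xi$ as $h\to0$. Dominated convergence gives $\|g\|_2^2\le\|f\|_2^2+o(1)+CWe^{-cL}$. Since $L$ is arbitrary and $W\ge c$, the second claim follows. $\blacksquare$

**Proof of Theorem 1:** Choose networks with $\mathcal E\le(1+1/K)E_K$. By (8), Propositions 3 and 4 apply. Use Proposition 1 with the resulting $g$, the width $\sqrt\theta h$, and $n=\lceil\Gamma^*K\rceil$ random centers. By the two inequalities in (9), the second term in (7) is at most
$$\frac{\nu\theta^{-d/2}m_h}{n}\left(\|f\|_2^2+o(W)\right)\le(2\theta)^{-d/2}\frac{\nu m_h}{K}\left(\|f\|_1^2+o(W)\right)\le\left((2\theta)^{-d/2}+o(1)\right)V.$$
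So, except with negligible probability, the new network has error at most $((2\theta)^{-d/2}+\delta+o(1))E_K$. On the exceptional event we use zero weights, which adds $o(E_K)$ to the expectation by (3). Let $\delta\to0$ and $\theta\to1/2$. $\blacksquare$

### B. The exact gain

Let $\Delta_j$, $j\ge0$, be the usual Littlewood–Paley blocks. Their frequencies lie in $|\xi|\le2$ for $j=0$, and in $2^{j-1}\le|\xi|\le2^{j+1}$ otherwise. Put
$$T(\omega)=(2\pi)^{-d}\int_{|\xi|>\omega}|\hat f|^2\,d\xi.$$
For $\alpha,\kappa\ge0$, not both zero, we say that a target has *type* $(\alpha,\kappa)$ if
$$\|\Delta_jf\|_\infty\le C2^{-j\alpha},\qquad\|\Delta_jf\|_1\le C2^{-j(\alpha+\kappa)},\qquad T(\omega)\ge c\,\omega^{-2\alpha-\kappa}\quad(\omega\ge1).$$
These conditions model a singularity of Hölder exponent $\alpha$ on a set of codimension $\kappa$. The indicator of a box has type $(0,1)$, and a hat function on the line has type $(1,1)$. A smooth bump times $\sum_{j\ge0}2^{-jr}\cos(2^jx_1)$ has type $(r,0)$.

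Write $r_p=\alpha+\kappa/p$. Then $\|\Delta_jf\|_p\le C2^{-jr_p}$ for $p=1,2,\infty$, and $T(\omega)\asymp\omega^{-2r_2}$. Define
$$\Phi(z)=\min_{\omega\ge3}\left\{T(\omega)+z\left(\frac{\omega^2}{8\pi\log\omega}\right)^{d/2}\right\},\qquad z_p=\frac{\nu\|f\|_p^2}{r_p^{d/2}K}.$$
Balancing the two terms shows that, as $z\to0$, every minimizer satisfies
$$\omega^{2r_2+d}\asymp z^{-1}(\log(1/z))^{d/2},\qquad\Phi(z)\asymp\omega^{-2r_2},\tag{13}$$
and that each term is comparable to $\Phi(z)$.

**Theorem 2.** *If $f$ has type $(\alpha,\kappa)$, then $E_K\sim\Phi(z_1)$ and $R_K\sim\Phi(z_2)$. Consequently,*
$$R_{\lceil\Gamma K\rceil}\sim E_K\qquad\text{for }\ \Gamma=\left(\frac{2\alpha+2\kappa}{2\alpha+\kappa}\right)^{d/2}\frac{\|f\|_2^2}{\|f\|_1^2},$$
*while $\liminf R_{\lceil\Gamma'K\rceil}/E_K>1$ for every $0<\Gamma'<\Gamma$.*

For $\alpha=0$ we have $\Gamma=\Gamma^*$, so the constant of Theorem 1 cannot be reduced in any dimension. For example, the indicator of an interval of length $\ell$ has $T(\omega)\sim2/(\pi\omega)$. In this case,
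$$E_K\sim\frac{2\ell}{\pi^{3/4}}\,\frac{\sqrt{\nu/K}}{(\log K)^{1/4}},\qquad\Gamma=\frac{\sqrt2}{\ell}.$$

We prove the upper and lower bounds separately. Throughout, $p=1$ refers to selected centers and $p=2$ to random centers. Fix $\delta\in(0,1]$ and a smooth radial function $\varphi$ with values in $[0,1]$. It equals $1$ on $|\xi|\le1$ and $0$ on $|\xi|\ge1+\delta$.

We need a standard multiplier estimate. Suppose that $2^{j|\beta|}|\partial^\beta\Theta|\le A$ on the frequencies of $\Delta_j$, for all $|\beta|\le d+1$. Then the product of $\Theta$ and the multiplier of $\Delta_j$ has a kernel of $L^1$ norm at most $CA$. Applying this kernel to the sum of $\Delta_jf$ and its neighboring blocks gives
$$\hat g=\Theta\hat f\quad\Longrightarrow\quad\|\Delta_jg\|_q\le CA\,2^{-jr_q},\qquad q=1,2,\infty.\tag{14}$$

**Proposition 5.** *$E_K\le(1+o(1))\Phi(z_1)$ and $R_K\le(1+o(1))\Phi(z_2)$.*

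**Proof:** Let $\omega$ attain $\Phi(z_p)$. Define $h$ and $g$ by
$$\frac{h^2\omega^2}4=\frac{r_p\log\omega}{(1+\delta)^3},\qquad\hat g=\varphi(\xi/\omega)\,e^t\hat f.\tag{15}$$
Then $\|f-G_h*g\|_2^2\le T(\omega)$.

The function $x^2/\log x$ increases for $x\ge2$. Hence $t\le(1+\delta)^{-1}r_p\log\max\{2,|\xi|\}$ whenever $|\xi|\le(1+\delta)\omega$. By (14),
$$\|\Delta_jg\|_p\le C(j+1)^{d+1}2^{-jr_p\delta/(1+\delta)}.\tag{16}$$
For fixed $j$, we also have $\Delta_jg\to\Delta_jf$ in $L^p$, again by (14). The bound (16) is summable, so $g\to f$ in $L^p$.

For every $A$, the kernel of the multiplier in (15) is bounded by $C_A\omega^{d+r_p}(1+\omega|x|)^{-A}$. By (13), $g$ is therefore negligible outside $\Omega$, and $h$ is in the range of Section III. Moreover,
$$m_h=(1+\delta)^{3d/2}\left(\frac{\omega^2}{8\pi r_p\log\omega}\right)^{d/2}.$$
Propositions 1 and 2 give the error bound $((1+\delta)^{3d/2}+o(1))\Phi(z_p)$. As before, we use zero weights on the exceptional event. Let $\delta\to0$. $\blacksquare$

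**Proposition 6.** *$E_K\ge(1-o(1))\Phi(z_1)$ and $R_K\ge(1-o(1))\Phi(z_2)$.*

**Proof:** It suffices to consider an arbitrary sequence of networks with $\mathcal E\le2\Phi(z_p)$. By (13), Proposition 3 applies with a fixed $\gamma$. For $p=2$, we may assume that the centers are regular as in that proposition, since this has probability $1-o(1)$.

Fix $0<c_0<1/(2r_2+d)$. Let $\omega\ge K^{c_0}$ be such that $\tau=h^2\omega^2/4\ge1$, and put $\hat u=(1-\varphi(\xi/\omega))\hat f$. Then $\|u\|_1\le C$, and $u$ is negligible outside $\Omega$.

The multiplier $e^{-t}(1-\varphi(\xi/\omega))$ vanishes on the blocks with $2^{j+1}<\omega$. On the other blocks, (14) applies with
$$A=C\exp\left(-\frac{\tau\max\{1,4^{j-1}\omega^{-2}\}}{1+\delta}\right).$$
Summing over $j$ gives $\|G_h*u\|_q\le C\omega^{-r_q}e^{-\tau/(1+\delta)}$ for $q=2,\infty$.

We take $q$ conjugate to $p$, so that $r_p+r_q=2r_2$. Lemma 2 and (4), together with (6) when $p=2$, give
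$$T((1+\delta)\omega)\le B+CW\omega^{r_p-2r_2}e^{-\tau/(1+\delta)}+o(1/K).\tag{17}$$

We use (17) twice. First, take $\omega=\max\{K^{c_0},4\sqrt{\log K}/h\}$. The middle term is $O(K^{-3/2})$, so $\omega^{-2r_2}\le C\mathcal E$. With $\Lambda=K(\log K)^{d/2}$, (13) gives
$$\mathcal E\le C\Lambda^{-2r_2/(2r_2+d)},\qquad\omega\ge c\Lambda^{1/(2r_2+d)}.$$
Hence the maximum is attained by its second entry, and $h\le C\sqrt{\log K}\,\Lambda^{-1/(2r_2+d)}$. By (9), it follows that $W^2\le CKh^d\mathcal E\le C$.

Second, let $\omega\ge3$ solve $\tau=(1+\delta)^2r_p\log\omega$. For large $K$, we have $\omega\ge1/h\ge K^{c_0}$. The middle term of (17) is now $O(\omega^{-2r_2-\delta r_p})$. With $\omega'=(1+\delta)\omega$, we obtain
$$B\ge(1-o(1))T(\omega')-o(1/K).$$
Also, (9) gives
$$V\ge(1-o(1))(1+\delta)^{-2d}z_p\left(\frac{\omega'^2}{8\pi\log\omega'}\right)^{d/2}.$$
Thus $\mathcal E\ge((1+\delta)^{-2d}-o(1))\Phi(z_p)$. Let $\delta\to0$. $\blacksquare$

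**Proof of Theorem 2:** The two asymptotic formulas are Propositions 5 and 6. We have $z_2=\Gamma z_1$, and $\Phi(z)\le\Phi(bz)\le b\Phi(z)$ for $b\ge1$. Hence $R_{\lceil\Gamma'K\rceil}\sim\Phi(z_1\Gamma/\Gamma')$ for every $\Gamma'>0$, which settles the case $\Gamma'=\Gamma$.

For $\Gamma'<\Gamma$, put $z=z_1\Gamma/\Gamma'$. At a minimizer for $\Phi(z)$, the second term is at least $c\Phi(z)$. Using the same $\omega$ for $z_1$ gives $\Phi(z_1)\le(1-c(1-\Gamma'/\Gamma))\Phi(z)$. $\blacksquare$

## V. Training Result

### A. Settings

So far the weights were allowed to depend on $f$. Now we observe $y_i=f(x_i)+\zeta_i$ for $i=1,\dots,N$. The inputs are independent and uniform on $\Omega$, and the noise variables are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The average training error under faults is
$$J=\|y-F\|_N^2+\nu\sum_ja_j^2\|G_j\|_N^2.$$
It equals $P_\beta\|y\|_N^2+(1-P_\beta)\psi$, where $\psi$ is the objective of [1]. For given centers and width, it is minimized by solving one linear system. We denote a network by its mean output.

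### B. Convergence

Apply Lemma 1 to the training inputs. Let $v_f$ be the $L^2(\Omega)$ projection of $f$ onto $\mathcal P$, and put
$$\Xi=\sup\{\langle y-v_f,v\rangle_N:\ v\in\mathcal P,\ \|v\|_\Omega\le1\}.$$
For each $v\in\mathcal P$, the terms $(y_i-v_f(x_i))v(x_i)$ have mean zero. Summing their variances over an orthonormal basis and using Lemma 1(a), we get
$$\mathbb E\,\Xi^2\le\frac{CD}N\left(1+(\log N)^d\|f-v_f\|_\Omega^2\right).\tag{18}$$

**Proposition 7.** *Fix $\delta\in(0,1)$, and let $N$ be large. Suppose that the inputs are regular and $\|y\|_N\le N$. If two networks $\tilde F$ and $F$ have at most $N$ nodes, widths at least $h_0$, and $J(\tilde F)\le J(F)$, then*
$$(1-\delta)\mathcal E(\tilde F)\le(1+\delta)\mathcal E(F)+C_\delta\,\Xi^2+2N^{-2}.$$

**Proof:** Consider either network. Lemma 1 and $\|G_j\|_\Omega\ge cN^{-1/2}\|G_h\|_\infty$ give $\|G_j\|_N=(1+o(1))\|G_j\|_\Omega$. So the second term of $J$ is $(1+o(1))V$.

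By (2), the mean output is uniformly within $CN^{-19}\sqrt V$ of some $v\in\mathcal P$. Replacing it by $v$ changes the first terms of $J$ and $\mathcal E$ by at most $N^{-2}(1+\mathcal E)$ in total.

Put $J_0=\|y-v_f\|_N^2-\|f-v_f\|_\Omega^2$, which does not depend on the network. Then
$$\|y-v\|_N^2-\|f-v\|_\Omega^2-J_0=\|v-v_f\|_N^2-\|v-v_f\|_\Omega^2-2\langle y-v_f,v-v_f\rangle_N.$$
The right side has modulus at most $(\delta/2)\|v-f\|_\Omega^2+C_\delta\Xi^2$. Hence $|J-\mathcal E-J_0|\le\delta\mathcal E+C_\delta\Xi^2+N^{-2}$ for both networks, and the result follows. $\blacksquare$

The hypotheses on the data fail with negligible probability.

### C. Comparison

We first compare training on random centers with perfect selection.

**Theorem 3.** *Fix a target and $\gamma>0$. Let $K\to\infty$ with $K\le N^{1-\gamma}$, and put $n=\lceil\Gamma^*K\rceil$. Let $\tilde F$ use the first $n$ training inputs as centers and minimize $J$ over the weights and $h\in[n^{-1/d},1]$. Then, for every $\varepsilon>0$, we have $\mathcal E(\tilde F)\le(1+\varepsilon)E_K$ with probability tending to one.*

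**Proof:** With probability tending to one, the proof of Theorem 1 gives a network $F$ on these centers with $\mathcal E(F)\le(1+\varepsilon/2)E_K$. Its width is in the stated range by Proposition 3, so $J(\tilde F)\le J(F)$.

Apply Lemma 1 for each of the $O(\log N)$ dyadic values $h_0\in[n^{-1/d}/2,1]$. By (18), $\mathbb E\,\Xi^2\le Ch_0^{-d}(\log N)^{2d}/N$. By Markov's inequality and a union bound, with probability tending to one, every such $h_0$ satisfies the hypotheses of Proposition 7 and
$$\Xi^2\le N^{-\gamma/2}h_0^{-d}/K.$$

Take the largest dyadic $h_0$ that exceeds neither of the two widths. By (3), the narrower network has error at least $ch_0^{-d}/K$. Hence $\Xi^2+N^{-2}=o(\mathcal E(\tilde F)+\mathcal E(F))$. Proposition 7 with a small $\delta$ completes the proof. $\blacksquare$

Next, we determine how many centers learning requires. For $r>0$, let $\mathcal F_r$ be the Hölder–Zygmund ball of functions supported in $[1/4,3/4]^d$ with $\|\Delta_jf\|_\infty\le2^{-jr}$ for all $j$.

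**Theorem 4.** *For $K_0\le K\le N$,*
$$\inf_{\tilde F}\ \sup_{f\in\mathcal F_r}\mathbb E\,\mathcal E(\tilde F)\asymp\min\left\{N,\ \frac{K(\log K)^{d/2}}\nu\right\}^{-2r/(2r+d)},$$
*where the infimum is over all training rules that return at most $K$ nodes. The implied constants depend only on $d,r,\sigma$, while $K_0$ may also depend on $\nu$. For a suitable width, the rate is attained by minimizing $J$ with the first $K$ inputs as centers. It is also attained by a global solution of the $l_0$-constrained problem of [1].*

**Proof:** Stone's lower bound [16] states that no estimator has worst-case squared $L^2$ risk below $cN^{-2r/(2r+d)}$ on a Hölder ball of order $r$. Its proof uses disjoint smooth bumps, which can be placed in $[1/4,3/4]^d$, so it applies to $\mathcal F_r$. The other lower bound follows from Theorem 2 and (13), applied to a fixed member of $\mathcal F_r$ of type $(r,0)$.

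For the upper bound, let $\Lambda$ be the minimum in the statement and put $\omega=\Lambda^{1/(2r+d)}$. Because of the support condition, $\|\Delta_jf\|_2\le C2^{-jr}$ on $\mathcal F_r$. Use (15) with $p=2$, $r_2=r$ and $\delta=1$. Then $h\asymp\sqrt{\log K}/\omega$, and (16) gives $\|g\|_2\le C$ uniformly on $\mathcal F_r$. Proposition 1, with zero weights on its exceptional event, gives a network $F$ on the first $K$ inputs with
$$\mathbb E\,\mathcal E(F)\le C\left(\omega^{-2r}+\frac{\nu\omega^d}{K(\log K)^{d/2}}\right)\le C\omega^{-2r}.$$

Both rules in the statement satisfy $J(\tilde F)\le J(F)$. We apply Proposition 7 with $h_0=h$ and $\delta=1/2$, and bound (18) in two cases.

- If $K\ge\sqrt N$, then $D\le C\omega^d$. Also, $\|f-v_f\|_\Omega\le C\omega^{-r}$, since a network with error $C\omega^{-2r}$ exists and lies within $O(N^{-19})$ of $\mathcal P$. Hence $\mathbb E\,\Xi^2\le C\omega^d/N$.
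- If $K<\sqrt N$, then $\Lambda\le N^{2/3}$ and $\mathbb E\,\Xi^2\le C\omega^d(\log N)^{2d}/N$.

In both cases, $\mathbb E\,\Xi^2\le C\omega^d/\Lambda=C\omega^{-2r}$.

It remains to treat the event on which the hypotheses of Proposition 7 fail. Each center is a training input, so $\|G_j\|_N^2\ge\|G_h\|_\infty^2/N$. Together with $J(\tilde F)\le\|y\|_N^2$, this gives $\mathcal E(\tilde F)\le C_\nu N^2(1+\|y\|_N^2)$. By the Cauchy–Schwarz inequality, the contribution of this event is negligible. $\blacksquare$

Thus the minimax rate is reached exactly when $K$ is at least of the order of $\nu N/(\log N)^{d/2}$. Without faults, kernel methods can keep optimal rates with polynomially fewer centers than samples [17]. At a fixed positive fault level, no selection rule can achieve such a saving on $\mathcal F_r$.

## VI. Conclusion

This paper has determined the asymptotic value of center selection under concurrent faults. Perfect selection saves at most the factor $2^{d/2}\|f\|_2^2/\|f\|_1^2$ in the number of nodes, and targets with jumps attain this factor. The fault level affects the error, but it does not affect this factor.

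The analysis assumes uniform inputs, interior support, a fixed dimension and a common width that is tuned separately for each network. It does not predict the gain for a small network with a preset width, which is the setting of the experiments in [1]. It does indicate that selection algorithms have the most to offer when the target is concentrated on a small region, or when it has jumps and the dimension is large.
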